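# WHY DO EARLY HORIZONS DETERMINE A LOCAL UPDATE? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much work does the sharp identification theorem for quadratic local updates require? The theorem says that, when the child Hessians have $q$ distinct eigenvalues in total, $q$ endpoints determine all later ones. It also gives the largest gap that $q-1$ matching endpoints can conceal, attained by regrouping a single pool of strictly convex losses into noncommuting children. We give a short, self-contained proof of the full statement. Splitting each child into a curvature atom and a gradient atom makes every same-data requirement automatic. Sharpness then reduces to one average over roots of unity. The extremal pool has $8(q-1)$ equal-mass atoms, against $32(q-1)^4$ in the original proof. The same splitting also proves the companion theorems on unpaired derivatives and noisy observations.

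## 1 INTRODUCTION

In local gradient descent, each group of losses takes several steps from a shared input, and the results are averaged. Anonymous (2027), called *the source* below, asks when two groupings produce the same average. Its main theorem (Theorem 2 there) has three parts: identification from finitely many horizons, a bound on the first unobserved gap, and attainment of that bound on the same data.

Attainment accounts for most of the original proof. The source builds a scalar example with unequal weights and verifies it by discrete cosine orthogonality. It then takes products of that example in two planar orientations, and computes the spectral weights and gradient laws. Finally, it constructs a five-index array of atoms whose row and column means are the two decompositions.

Two observations replace these steps. First, curvature and gradient can be stored in separate atoms, so any permutation of the gradients among equal-mass children is a regrouping of one pool. Second, multiplying the centered curvature by a reflection makes the Hessians noncommuting without changing the moment calculation, because a reflection squares to the identity.

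This note contributes:

1. A complete proof of the main theorem using only the spectral theorem, bases of polynomials, and sums of roots of unity.
2. An equality case in every dimension, with equal masses and two atoms per child.
3. Short proofs of the source's other two theorems by the same splitting.

**Relation to closest work.** The three theorems are due to Anonymous (2027), and we know of no proofs outside that paper. Our identification and upper-bound arguments condense its interpolation and Chebyshev arguments. We also keep its ideas of negating all gradients and using two orientations. For $q=2$ and $q=3$, our children are those of its special examples (Appendices G.4 and F.3 there), up to the choice of reflections. What is new is the two-atom pool and the single reflection formula for all $q$.

The polynomial formula for quadratic local updates appears in Charles & Konečný (2021). The substitution $z+z^{-1}$ for Chebyshev polynomials is classical (Trefethen, 2013). Our roots-of-unity average is also known. It is the cancellation by which one long cycle and two short cycles share their low spectral moments, used by Jin et al. (2023, Remark 2.4). Kong & Valiant (2017) give an earlier Chebyshev moment-matching construction. The proof of the main theorem invokes none of these results.

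## 2 ONE POOL, TWO MATCHINGS

Translate the reference input to $w_0=0$ and discard additive constants. A *decomposition* is a finite list $(p_k,H_k,g_k)$ of children

$$F_k(x)=\tfrac12x^\top H_kx+g_k^\top x,\qquad x\in\mathbb R^d,$$

with symmetric positive definite $H_k$ and positive masses $p_k$ summing to one. Its objective is $\sum_kp_kF_k$. Its *endpoint* $P_E(w;\eta)$ is the mass-weighted mean of the children's iterates after $E$ gradient steps of size $\eta$ from $w$. Its *gradient law* puts mass $p_k$ at the vector $g_k$.

We compare two decompositions, marked by $\sigma\in\{0,1\}$. Let $\Lambda$ be the set of all their Hessian eigenvalues, and put $q=|\Lambda|$. Let $\Pi^\sigma_{k,\lambda}$ be the orthogonal projector onto $\ker(H_k^\sigma-\lambda I)$. The spectral weights, residues and moments are

$$W^\sigma_\lambda=\sum_kp_k^\sigma\Pi^\sigma_{k,\lambda},\qquad R^\sigma_\lambda=\sum_kp_k^\sigma\Pi^\sigma_{k,\lambda}g_k^\sigma,\qquad M^\sigma_j=\sum_kp_k^\sigma(H_k^\sigma)^jg_k^\sigma .$$

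A *pool* is a finite list of losses, called atoms, with positive masses summing to one. As in the source, atoms may repeat. A partition of the pool gives a decomposition: each block contributes its total mass and its weighted mean loss.

**Lemma 1 (Two atoms per child).** *Let $(p_k,H_k,g_k)$ have $K$ children, and let $\pi$ be a permutation with $p_{\pi(k)}=p_k$. Then $(p_k,H_k,g_k)$ and $(p_k,H_k,g_{\pi(k)})$ are two partitions of one pool of $2K$ strictly convex quadratic atoms. They have the same objective, spectral weights and gradient law. If the children have equal masses, so do the atoms.*

One atom carries $H_k$ and another carries $g_k$. The two partitions are two matchings between these kinds of atoms (Appendix A.1).

## 3 WHAT THE FIRST HORIZONS DETERMINE

**Theorem 1 (Identification and sharp first gap; Anonymous, 2027, Theorem 2).** *Fix $\eta_0\ne0$.*

**(a)** *These three conditions are equivalent:*

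- *(i) $P_E^0(0;\eta_0)=P_E^1(0;\eta_0)$ for $1\le E\le q$;*
- *(ii) $M_j^0=M_j^1$ for $0\le j<q$;*
- *(iii) $R_\lambda^0=R_\lambda^1$ for all $\lambda\in\Lambda$.*

*They imply $P_E^0(0;\eta)=P_E^1(0;\eta)$ for all $E$ and $\eta$. If the spectral weights also agree, this equality holds at every input.*

**(b)** *Let $q\ge2$, $\Lambda\subset[a,b]$ with $0<a<b$, and $\|g_k^\sigma\|\le G$. If the spectral weights agree and $P_E^0(0;\eta_0)=P_E^1(0;\eta_0)$ for $1\le E<q$, then for all $w$ and $\eta$,*

$$\|P_q^1(w;\eta)-P_q^0(w;\eta)\|\le B_q:=\frac{G|\eta|^q(b-a)^{q-1}}{2^{2q-4}}.\tag{1}$$

**(c)** *For every $q\ge2$, $0<a<b$, $G>0$ and dimension $d\ge1$, some pair satisfying the hypotheses of (b) attains equality for all $w$ and $\eta$. The pair consists of two partitions of the same $8(q-1)$ equal-mass strictly convex quadratic atoms, with identical gradient laws. For $d\ge2$, each partition has noncommuting child Hessians.*

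The atom count is an addition to the source's statement.

Appendix A gives the whole proof. Conditions (i)–(iii) say that one linear map vanishes on three bases of the same polynomial space. The bound evaluates that map on a Chebyshev polynomial. For equality, the children are indexed by a $2(q-1)$-th root of unity and one of two reflections. Their gradients alternate in sign around the circle, so passing each gradient atom to its neighbor negates them all.

**Table 1:** Three routes to attainment. The middle route is the noiseless case of the source's Theorem 3.

| Step | Source, Appendices E–F | Source, Appendix G | Here |
|---|---|---|---|
| Moment cancellation | Endpoint-halved weights and cosine orthogonality | Measure duality and Chebyshev minimax | One average over roots of unity |
| Noncommutation | Products of scalar examples in two orientations | Jordan decomposition, coupling, four rotations | Multiplication by a reflection |
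| Equal gradient laws | Distribution of sign pairs | Four-angle symmetry | Automatic from the matching |
| Common pool | Array with product curvatures | Array with corrected diagonal | Two atoms per child |
| Atoms | $2q^4$ weighted, or $32(q-1)^4$ equal-mass | Square of the child count, weighted | $8(q-1)$ equal-mass |

**Why linear size is necessary.** If the spectral weights agree, all $q$ eigenvalues occur on each side. A planar child has at most two eigenvalues, so a planar example needs at least $q/2$ children and hence at least $q/2$ atoms. In the plane, the count in (c) is therefore optimal up to a constant factor.

## 4 WHAT ELSE THE SPLITTING PROVES

**Unpaired derivatives.** Write $\bar g$ and $\bar H$ for mass-weighted means, and set

$$V_g=\sum_kp_k\|g_k-\bar g\|^2,\qquad V_H=\sum_kp_k\|H_k-\bar H\|_{\rm op}^2,$$

$$A=\sum_kp_kH_k(g_k-\bar g),\qquad C=\sqrt{V_gV_H}.$$

Let $D_2$ be $P_2(0;\eta)$ minus the two-step iterate of the unsplit objective from $0$.

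**Proposition 1 (Marginals miss the gap; Anonymous, 2027, Theorem 1).** *Let $K\ge3$ and $v_g,v_H>0$. Some pool of $K^2$ equal-mass strictly convex scalar quadratics has two partitions into $K$ equal-mass children with the same gradient multiset, the same Hessian multiset, and $(V_g,V_H)=(v_g,v_H)$. One has $A=C$ and $D_2=\eta^2C$. The other has $A=0$ and $D_2=0$. Hence $(V_g,V_H)$ does not determine the gap, and the general bound $\|A\|\le C$ is sharp.*

Appendix B obtains the second partition by exchanging two atoms.

**Noisy observations.** Fix a nonempty compact $S\subset(0,\infty)$, $G>0$, $\eta\ne0$, integers $1\le r<L$, and error budgets $\varepsilon_m\ge0$. Call two decompositions *compatible* if:

- they share their objective;
- their child spectra lie in $S$, and $\|g_k^\sigma\|\le G$;
- for each $2\le m\le r$, both endpoints $P_m^\sigma(0;\eta)$ lie within $\varepsilon_m$ of one recorded vector.

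With $\phi_m(h)=-\eta\sum_{t=0}^{m-1}(1-\eta h)^t$, define

$$\mathcal E_r=\inf_{\beta,\alpha_2,\dots,\alpha_r\in\mathbb R}\Big\{G\max_S\Big|\phi_L-\beta-\sum_{m=2}^r\alpha_m\phi_m\Big|+\sum_{m=2}^r|\alpha_m|\varepsilon_m\Big\}.\tag{2}$$

**Proposition 2 (Noisy diameter; Anonymous, 2027, Theorem 3).** *The maximum of $\|P_L^1(0;\eta)-P_L^0(0;\eta)\|$ over compatible pairs is $2\mathcal E_r$. If $\mathcal E_r>0$, it is attained by two partitions of one weighted pool of strictly convex planar quadratics, with noncommuting child Hessians, equal spectral weights and equal gradient laws. Consequently, the least depth that guarantees tolerance $\tau$ is the least $r<L$ with $2\mathcal E_r\le\tau$, when one exists.*

Appendix C applies one separation argument to pairs of eigenvalues. This avoids the source's signed measures, Jordan decomposition and coupling.

## 5 DISCUSSION AND CONCLUSION

The same-data constraint costs nothing when two decompositions differ by a mass-preserving permutation of their gradients. Once this is recognized, the main theorem is a short calculation with polynomials. Its scope is unchanged: the losses are quadratic, the steps are deterministic, and sharpness ranges over pools rather than holding for a prescribed dataset.

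**Reading guide.** Appendix A, with the definitions in Section 2, is the entire proof of the main theorem. Appendices B and C concern only the companion results.

## REFERENCES

Anonymous. What determines a local update map? Under review at *ICLR*, 2027.

Zachary Charles and Jakub Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*, 2021. arXiv:2103.05032.

Mahmood Ettehad and Simon Foucart. Instances of computational optimal recovery: Dealing with observation errors. arXiv:2004.00192, 2020.

Yujia Jin, Christopher Musco, Aaron Sidford, and Apoorv Vikram Singh. Moments, random walks, and limits for spectrum approximation. arXiv:2307.00474, 2023.

Weihao Kong and Gregory Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017. arXiv:1602.00061.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Lloyd N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

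## A PROOF OF THE MAIN THEOREM

### A.1 Curvature atoms and gradient atoms

*Proof of Lemma 1.* Choose $a>0$ with $H_k\succeq aI$ for all $k$. Give mass $p_k/2$ to each of

$$u_k(x)=x^\top H_kx-\tfrac a2\|x\|^2,\qquad \ell_k(x)=\tfrac a2\|x\|^2+2g_k^\top x.$$

Both Hessians are at least $aI$. The mean of $u_k$ and $\ell_{k'}$ is $\frac12x^\top H_kx+g_{k'}^\top x$. So the blocks $\{u_k,\ell_k\}$ give the first decomposition, and the blocks $\{u_k,\ell_{\pi(k)}\}$ give the second.

Both objectives equal the mean of the pool. The spectral weights depend only on the list $(p_k,H_k)$. The gradient laws agree because $\pi$ preserves masses. ∎

### A.2 Identification

For a real polynomial $f$, define the linear map

$$\Gamma(f)=\sum_kp_k^1f(H_k^1)g_k^1-\sum_kp_k^0f(H_k^0)g_k^0=\sum_{\lambda\in\Lambda}f(\lambda)(R^1_\lambda-R^0_\lambda).\tag{3}$$

A gradient step on a child is $x\mapsto(I-\eta H)x-\eta g$. Thus $E$ steps send $w$ to $(I-\eta H)^Ew+\phi_E(H)g$, where

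$$\phi_E(h)=-\eta\sum_{t=0}^{E-1}(1-\eta h)^t=(-\eta)^Eh^{E-1}+\text{lower terms}.$$

Averaging and subtracting gives

$$P_E^1(w;\eta)-P_E^0(w;\eta)=\Gamma(\phi_E)+\sum_{\lambda\in\Lambda}(1-\eta\lambda)^E(W_\lambda^1-W_\lambda^0)w.\tag{4}$$

*Proof of (a).* Conditions (i), (ii) and (iii) say, respectively, that $\Gamma$ vanishes on $\phi_1,\dots,\phi_q$ at step $\eta_0$, on $1,h,\dots,h^{q-1}$, and on the Lagrange polynomials of $\Lambda$. Each list is a basis of the polynomials of degree below $q$, so the conditions are equivalent. By (3), condition (iii) gives $\Gamma=0$. The remaining claims follow from (4). ∎

### A.3 The bound

Put $n=q-1$, $c=(a+b)/2$ and $\delta=(b-a)/4$, so that $B_q=4G|\eta|^q\delta^n$.

*Proof of (b).* The expressions $s_m=z^m+z^{-m}$ satisfy $s_{m+1}=s_1s_m-s_{m-1}$. By induction, $s_n$ is a real monic polynomial of degree $n$ in $s_1$. Hence there is a real monic $T$ of degree $n$ with

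$$T\big(c+\delta(z+z^{-1})\big)=\delta^n(z^n+z^{-n}).$$

As $z$ runs over the unit circle, the argument covers $[a,b]$, so $|T|\le2\delta^n$ there. Therefore $\|T(H_k^\sigma)\|_{\rm op}\le2\delta^n$, and the first formula in (3) gives $\|\Gamma(T)\|\le4G\delta^n$.

The $n$ matching horizons make $\Gamma$ vanish on polynomials of degree below $n$. Since $\phi_q-(-\eta)^qT$ is such a polynomial and the spectral weights agree, (4) becomes

$$P_q^1(w;\eta)-P_q^0(w;\eta)=(-\eta)^q\,\Gamma(T).\tag{5}$$

This proves (1). ∎

### A.4 Equality

*Proof of (c).* Take the reflections

$$J_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Extend them by the identity if $d>2$, and take $J_1=J_2=1$ if $d=1$. For each $z\in\mathbb C$ with $z^{2n}=1$ and each $i\in\{1,2\}$, define a child of mass $1/(4n)$ on each side by

$$H_{z,i}=cI+\delta(z+z^{-1})J_i,\qquad g^1_{z,i}=Gz^nJ_i^ne_1,\qquad g^0_{z,i}=-g^1_{z,i}.\tag{6}$$

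These are real, and the gradients have norm $G$ because $z^n=\pm1$. The eigenvalues that occur are exactly the $q$ points $c+2\delta\cos(m\pi/n)\in[a,b]$, for $0\le m\le n$. For $d\ge2$, the Hessians $H_{1,1}$ and $H_{1,2}$ do not commute, since $J_1$ and $J_2$ do not.

Multiplying $z$ by $\exp(\pi\sqrt{-1}/n)$ permutes the children and negates $z^n$, so it carries one gradient list to the other. Lemma 1 supplies the pool of $8n$ equal-mass atoms, the equal spectral weights and the equal gradient laws.

It remains to compute $\Gamma$. Substituting (6) into (3) gives

$$\Gamma\big((h-c)^j\big)=G\delta^j\Big[\frac1{2n}\sum_{z^{2n}=1}z^n(z+z^{-1})^j\Big]\big(J_1^{n+j}+J_2^{n+j}\big)e_1.$$

The average of $z^m$ over these roots is $1$ if $2n$ divides $m$, and $0$ otherwise. The exponents in $z^n(z+z^{-1})^j$ lie between $n-j$ and $n+j$.

- If $j<n$, the bracket is $0$. So $\Gamma$ vanishes in degrees below $n$, and the first $n$ horizons match by (4).
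- If $j=n$, only $z^0$ and $z^{2n}$ contribute, so the bracket is $2$. Also $J_i^{2n}=I$.

Since $T$ is monic, $\Gamma(T)=\Gamma((h-c)^n)=4G\delta^ne_1$. By (5), the gap has norm $B_q$ at every input and step size. ∎

## B UNPAIRED DERIVATIVES

*Proof of Proposition 1.* Since $\phi_2(h)=-2\eta+\eta^2h$, we have $D_2=\eta^2A$. The identity $A=\sum_kp_k(H_k-\bar H)(g_k-\bar g)$ and Cauchy–Schwarz give $\|A\|\le C$.

We use the vector from the source's Appendix A.4, written as

$$s=\sqrt{K/12}\;(1+\sqrt3,\;1-\sqrt3,\;-2,\;0,\dots,0)\in\mathbb R^K.$$

Let $\pi$ exchange the indices $1$ and $2$. Then $\sum s_k=0$, $\sum s_k^2=K$ and $\sum s_ks_{\pi(k)}=0$. Take equal masses and

$$g_k=\sqrt{v_g}\,s_k,\qquad H_k=\sqrt{v_H}\,(K+s_k).$$

The curvatures are positive because $|s_k|\le\sqrt K$. The lists $(H_k,g_k)$ and $(H_k,g_{\pi(k)})$ share both multisets and have $(V_g,V_H)=(v_g,v_H)$. They have $A=C$ and $A=0$, respectively.

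Lemma 1 realizes them with $2K$ atoms. To obtain exactly $K^2$, put $a=\min_kH_k$ and take, for each $k$,

$$\tfrac12\big[a+K(H_k-a)\big]x^2,\qquad \tfrac a2x^2+Kg_kx,\qquad\text{and }K-2\text{ copies of }\tfrac a2x^2.$$

These $K$ strictly convex atoms have mean $\frac12H_kx^2+g_kx$. Exchanging the gradient atoms of children $1$ and $2$ gives the second partition. ∎

## C NOISY HORIZONS

Formula (2) is an instance of optimal-recovery duality (see Ettehad & Foucart, 2020, Theorem 4), which we prove directly in the form needed. We use two standard facts in finite dimensions (Rockafellar, 1970, Sections 11 and 17). The convex hull of a compact set is compact. If $\mathcal K$ and $\mathcal B$ are disjoint nonempty convex sets, with $\mathcal K$ compact and $\mathcal B$ closed, then some linear form $\psi$ satisfies $\max_{\mathcal K}\psi<\inf_{\mathcal B}\psi$.

*Proof of Proposition 2.*

**Upper bound.** A compatible pair has $\Gamma(1)=0$ and $\|\Gamma(\phi_m)\|\le2\varepsilon_m$ for $2\le m\le r$. By (3), $\|\Gamma(f)\|\le2G\max_S|f|$. Apply this to $f=\phi_L-\beta-\sum_m\alpha_m\phi_m$, use the triangle inequality, and take the infimum. The result is $\|\Gamma(\phi_L)\|\le2\mathcal E_r$. Identical decompositions attain the bound if $\mathcal E_r=0$, so assume $\mathcal E_r>0$.

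**Choosing eigenvalue pairs.** Index the coordinates of $\mathbb R^r$ by $m\in\{2,\dots,r\}\cup\{L\}$. Set

$$\mathcal K=\operatorname{conv}\Big\{\tfrac G2\big(\phi_m(h)-\phi_m(h')\big)_m:\ h,h'\in S\Big\},$$

$$\mathcal B=\{y:\ |y_m|\le\varepsilon_m\text{ for }2\le m\le r,\ \ y_L\ge\mathcal E_r\}.$$

Suppose these sets are disjoint, and separate them by $\psi(y)=\theta y_L-\sum_{m=2}^r\alpha_my_m$. Since $0\in\mathcal K$ and $(0,\dots,0,\mathcal E_r)\in\mathcal B$, we have $\theta>0$. Rescale so that $\theta=1$. For $f=\phi_L-\sum_{m=2}^r\alpha_m\phi_m$,

$$G\min_\beta\max_S|f-\beta|=\tfrac G2\big(\max_Sf-\min_Sf\big)=\max_{\mathcal K}\psi<\inf_{\mathcal B}\psi=\mathcal E_r-\sum_{m=2}^r|\alpha_m|\varepsilon_m.$$

This contradicts (2). Hence some $y\in\mathcal B$ is a finite convex combination

$$y_m=\tfrac G2\sum_j\gamma_j\big(\phi_m(h_j)-\phi_m(h_j')\big),\qquad \gamma_j>0,\quad h_j,h_j'\in S.$$

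**Realizing the pairs.** We use the source's four-angle block (Appendix G.2 there), written with the planar reflections of Appendix A.4 above. For each $j$ and $J\in\{\pm J_1,\pm J_2\}$, take mass $\gamma_j/4$ and

$$H=\tfrac{h_j+h_j'}2I+\tfrac{h_j-h_j'}2J,\qquad g^1=GJe_1,\qquad g^0=-g^1.$$

The spectra lie in $S$ and the gradients have norm $G$. The permutation $J\mapsto-J$ exchanges the gradient lists. Lemma 1 therefore gives the common pool, objective, spectral weights and gradient law.

On the eigenspaces of $J$, one checks that

$$f(H)J=\tfrac{f(h_j)+f(h_j')}2J+\tfrac{f(h_j)-f(h_j')}2I.$$

The first term cancels between $J$ and $-J$. Thus $P_m^1(0;\eta)=y_me_1=-P_m^0(0;\eta)$ for each indexed $m$. Since $y\in\mathcal B$, the zero record is admissible, and the target gap is $2y_L\ge2\mathcal E_r$. The upper bound forces equality.

Finally, $y_L>0$ requires $h_j\ne h_j'$ for some $j$. For that $j$, the Hessians at $J_1$ and $J_2$ do not commute. The statement about depth follows because the maximum gap is exactly $2\mathcal E_r$ for each $r$. ∎
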